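# Exact Two-Class Image Classification in Polynomial Time by Multi-Temperature Annealing, for Bounded Integer Potentials

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-Temperature Annealing gives each clique of a Markov Random Field its own temperature. We ask whether these extra temperatures can change the complexity of the Gibbs sampler. We consider two-class classification with a first order Ising prior on a large square lattice of $N$ pixels, with integer potentials bounded by a constant.

First, we construct decreasing clique temperatures, independent of the image and within a constant ratio of each other, under which the sampler reaches an exact maximum a posteriori labeling in polynomially many sweeps with high probability. The sites are visited in the usual checkerboard order, apart from a bounded number of extra visits in one corner. Second, we exhibit an image on which, with the same visiting order and a random or maximum likelihood start, every prescribed single-temperature schedule needs $e^{\Omega(N)}$ sweeps. The main tool is a polynomial-time minimum cut algorithm for the lattice which uses no negation and a sublinear number of bits.

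**Key Words:** Markov Random Fields, multi-temperature annealing, Gibbs sampler, minimum cut, monotone computation.

## 1 Introduction

Simulated annealing is the classical way of computing the maximum a posteriori (MAP) labeling of a Markov Random Field (MRF). Its convergence under logarithmic cooling was proved by Geman and Geman [8] and characterized by Hajek [11]. These theorems give no polynomial bound on the running time. For two classes, Greig, Porteous and Seheult [10] computed the exact MAP by a maximum flow, and observed that practical annealing schedules can miss it by far.

Kato, Berthod and Zerubia [13] introduced Multi-Temperature Annealing (MTA), in which the temperature $T(k,C)$ depends on the clique $C$ as well as on the iteration $k$. Their erratum notes that unequal temperatures may change the minimizers. It therefore restricts the ratio of the temperatures, and it keeps the logarithmic cooling. The work on time-dependent energies by Frigerio and Grillo [7], Del Moral and Miclo [6] and Robini and Reissman [17] also concerns convergence under slow cooling. In experiments, MTA saved a factor of about two [13], and Besag [2] had already suggested strengthening the prior during a deterministic relaxation.

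In this paper we ask how much the extra temperatures can save. *Can clique temperatures, fixed before the image is seen, lead the Gibbs sampler to the exact MAP in polynomial time?* To our knowledge this question has not been considered. For two classes and bounded integer potentials the answer is yes (Theorem 5.2), whereas a single temperature may need a time exponential in the number of pixels (Theorem 5.1). The sampler runs at low temperatures, which act as a program. The degree of our polynomial is large, and we do not propose the method as a competitor to flow algorithms.

It is known that Ising dynamics can carry out logical operations. Moore [15] proved that predicting zero-temperature dynamics is P-complete in three dimensions, with the circuit encoded in the initial state. Lake and Ro [14] realize error-correcting automata by periodically modulated couplings and fields. Our setting, described in Section 2, has two further obstacles. The sampler is monotone in the data under every image-independent schedule, so no negation is available. Moreover, only $N/2$ bits survive a parallel update, and the answer must be written in those same bits.

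Section 3 removes these obstacles with a monotone minimum cut algorithm that uses a sublinear number of bits. It combines several known ideas:

- the heights of Goldberg and Tarjan [9], and their use with regions by Shekhovtsov and Hlaváč [19];
- the cyclic routing of rotor networks [16], viewed as a least fixed point as by Bond and Levine [3];
- the decomposition into nested binary problems of Hochbaum [12] and Chambolle [4].

Section 4 turns this algorithm into a temperature schedule, and Section 5 compares it with classical annealing. Lower bounds for arbitrary schedules were obtained by Sasaki and Hajek [18] for matchings and by Chen, Mikulincer, Reichman and Wein [5] for independent sets. Ours uses an entropic trap, as do [18] and the tree example of [5]. It holds for the homogeneous Ising prior on the square lattice, with an exponent linear in $N$. The proofs are in Appendices A, B and C.

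## 2 Markov Random Fields and Annealing

### 2.1 The Two-Class Image Model

Let $\mathcal S=\{1,\dots,n\}^2$, with $n$ even and $N=n^2$, and write $s\sim r$ for first order neighbors. The cliques are the sites and the edges. A labeling $\omega\in\{-1,+1\}^{\mathcal S}$ has energy

$$U(\omega)=-\sum_{s}h_s\omega_s-\beta\sum_{\{s,r\}:\,s\sim r}\omega_s\omega_r .\tag{1}$$

Up to a constant, this is the monogrid model of [13, Section 6] with two classes, where $2h_s$ is the log-likelihood ratio at $s$. We call $h$ the *image*, and we denote the set of minimizers by $\Omega_{opt}$.

We assume fixed-point precision: after rescaling, $\beta\ge1$ and the $h_s$ are integers, with $|h_s|\le H$. The integers $\beta$ and $H$ are fixed, and constants in $O(\cdot)$ may depend on them.

If $A=\{s:\omega_s=+1\}$ and $\partial A$ is the set of edges leaving $A$, then $U=\mathrm{const}+2F_h(A)$, where

$$F_h(A)=\beta|\partial A|-\sum_{s\in A}h_s .$$

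We use the same definition on any rectangle, and we put

$$\Delta_s(h)=\min_{A\not\ni s}F_h(A)-\min_{A\ni s}F_h(A).$$

The function $\Delta_s$ is odd, and $\Delta_s(h)\le0$ when $h\le0$. For $h\le h'$ we have

$$F_h(A\cap A')+F_{h'}(A\cup A')\le F_h(A)+F_{h'}(A').$$

Hence $F_h$ has a least minimizer, namely $\{s:\Delta_s(h)>0\}$, and this set increases with $h$ (Topkis [20]).

### 2.2 The Relaxation Algorithm

A site $(i,j)$ is *black* if $i+j$ is even, and *white* otherwise. A *half-sweep* updates all the sites of one color simultaneously. The *coding order* alternates white and black half-sweeps, beginning with white. A *transition* is a half-sweep or a visit to a single site, and $X(k)$ is the labeling after $k$ transitions.

**Algorithm 2.1 (MTA Gibbs sampler [13]).** At transition $k$, each visited site $s$ independently takes the label $x=\pm1$ with probability proportional to

$$\exp\Big(x\Big[\frac{h_s}{T(k,\{s\})}+\beta\sum_{r\sim s}\frac{X_r(k-1)}{T(k,\{s,r\})}\Big]\Big).$$

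Classical annealing is the case where $T(k,C)$ does not depend on $C$. All single-site visits below take place in the corner window

$$\mathcal W=\{1,\dots,4\}\times\{1,\dots,20\}.$$

## 3 Minimum Cuts Without Negation

### 3.1 General Description

We write $[\,\cdot\,]$ for the truth value of a statement.

**Definition 3.1 (Monotone program).** A monotone program is a fixed sequence of instructions on one-bit registers, of the forms

$$R\leftarrow0,\quad R\leftarrow1,\quad R\leftarrow[h_s\ge t],\quad R\leftarrow R',\quad R\leftarrow R\wedge R',\quad R\leftarrow R\vee R'.$$

Each working register is written before it is read. The *width* is the number of registers, and the *length* is the number of instructions.

**Theorem 3.1 (Monotone minimum cut).** *Fix $\beta$, $H$ and $j\ge0$. For every integer $b\ge2$, every rectangle with sides at most $b^j$ and every site $s$ in it, some monotone program computes $[\Delta_s(h)>0]$ for all integer images with $|h|\le H$. It has width $O(b^{j+2})$ and length $O(b^{e_j})$, where*

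$$e_j=\sum_{i=1}^j(i+1)(2i+7).$$

*The program can be constructed in time polynomial in $b$. The constants depend on $\beta$, $H$ and $j$.*

On $\mathcal S$ this gives polynomial length and width $O(N^{1/2+1/j})$, for any fixed $j\ge1$. We shall use $j=3$, which gives width $O(N^{5/6})$ and length $O(N^{103/6})$.

### 3.2 Heights and Flows

We now describe the recursive step. Divide the rectangle $\mathcal R$ into at most $b^2$ rectangular blocks with sides at most $b^{j-1}$. An edge between two blocks is *crossing*. There are at most $2b^{j+1}$ crossing edges, and at most $4b^{j-1}$ of them meet a given block.

Put $d=8b^{j-1}$. Greedily give each crossing edge $e$ a phase $c(e)\in\{1,\dots,d\}$, so that two crossing edges meeting the same block have different phases. Let

$$m=2(|\mathcal R|+1),\qquad P=d\beta m,$$

$$t_e(l)=c(e)+(l-1)d,\qquad n_e(t)=\#\{l\ge1:t_e(l)\le t\}.$$

The unknowns are bits $z(e,r,l)$, where $e$ is a crossing edge, $r$ is an end of $e$, and $1\le l\le\beta m$. By convention, $z(e,r,l)=1$ for $l\le0$ and $z(e,r,l)=0$ for $l>\beta m$. For a crossing edge $e=\{s,r\}$ and $0\le t\le P$, define

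$$f_{sr}(t)=\beta-\sum_{l=n_e(t)-\beta+1}^{n_e(t)+\beta}z(e,r,l),\qquad g_s(t)=\sum_{r:\,\{s,r\}\text{ crossing}}f_{sr}(t).\tag{2}$$

Informally, $f_{sr}(t)$ is the flow that $s$ would send to $r$ if $s$ stood at height $t$. Let $\partial_0Y$ be the set of non-crossing edges leaving $Y$, and put

$$G_t(Y)=\beta|\partial_0Y|-\sum_{s\in Y}\big(h_s-g_s(t)\big).$$

For $1\le t\le P$, let $Y_t$ be the least minimizer of $G_{t-1}$. It is found block by block, by solving problems of the original type. Our system of equations is

$$z(e,r,l)=[\,r\in Y_{t_e(l)}\,].\tag{3}$$

The right-hand side is nondecreasing in $z$ and in $h$. The least solution is therefore obtained by iterating from $z=0$.

Appendix A shows that $Y_{P/2}$ then lies between two minimizers of $F_h$. The system has too many unknowns to be stored, but each equation involves only nearby values of $l$, so a few layers suffice at a time.

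## 4 The Multi-Temperature Schedule

### 4.1 Local Rules

From now on we assume $H>4\beta$, which is no restriction since $H$ is only an upper bound. Put $q=H+4$ and $\rho=2qH$. Our temperatures have the form

$$T(k,C)=\frac{T_0\,\rho^{-k}}{w_C(k)},\qquad w_C(k)\in\{1,\dots,\rho-1\}.\tag{4}$$

Whatever the weights $w_C(k)$, these temperatures decrease strictly to $0$, and their ratios at a given $k$ are less than $\rho$.

At low temperature a visited site takes the sign of the integer

$$\Phi_s=w_sh_s+\beta\sum_{r\sim s}w_{sr}X_r .$$

No clique contains two simultaneously visited sites, so each of them can be assigned its own rule from the following table. Here $\theta\in\{\frac12,\frac32,\dots,H-\frac12\}$.

| Rule | Weights other than 1 | Sign of $\Phi_s$ |
|---|---|---|
| copy | $w_{sr}=q$ | $X_r$ |
| majority | $w_{sr}=w_{sr'}=w_{sr''}=q$ | $\mathrm{maj}(X_r,X_{r'},X_{r''})$ |
| read | $w_s=2q\beta,\ w_{sr}=2q\theta$ | $\mathrm{sign}(h_s+\theta X_r)$ |
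| plain | none | a best label for $U$, if $\Phi_s\ne0$ |

In the first three rules, the sum of the weighted terms has absolute value at least $q\beta$. The other terms contribute at most $H+3\beta<q\beta$. This proves the last column.

### 4.2 Parallel Relaxation Scheme

Tile $\mathcal S$ by the dominoes $D(i,j)=\{(i,2j-1),(i,2j)\}$. Each domino has one black site and one white site. Its *content* is the label of its most recently updated site, and initially that of its black site.

A domino keeps its content when its visited site copies the other one. The dominoes thus provide $N/2$ registers with values $\pm1$. Lemma B.2 shows that they can execute the following programs.

**Definition 4.1 (Majority program).** A majority program is a fixed sequence of instructions, on distinct registers $R,R',R''$, of the forms

$$R\leftarrow R',\qquad R\leftarrow\mathrm{maj}(R,R',R''),\qquad R\leftarrow\mathrm{sign}(h_s+\theta R).$$

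### 4.3 Description of the Schedule

We fix the black labels one at a time. Let $\Delta^x_s$ be defined like $\Delta_s(h)$, with both minima restricted to the labelings that agree with the labels $x$ already fixed. To *decide* $s$ is to store for it a label which equals $\mathrm{sign}\,\Delta_s^x$ whenever $\Delta_s^x\neq0$. If the fixed labels extend to an element of $\Omega_{opt}$, they still do after $s$ is decided.

Let $\mathcal B_1$ be the set of sites whose two coordinates are congruent to $2$ modulo $4$. These sites are black, no two have a common neighbor, and $|\mathcal B_1|\ge N/16$. Let

$$\mathcal B_0=\{(2,2),(2,6),(2,10),(2,14),(2,18)\}\subset\mathcal B_1 .$$

**Algorithm 4.1 (Image-independent schedule).**

1. Decide the black sites outside $\mathcal B_1$, storing each label in its own domino. Use the dominoes of $\mathcal B_1$ as working registers.
2. Decide the sites of $\mathcal B_1\setminus\mathcal B_0$, using the five dominoes of $\mathcal B_0$ as working registers. End on a black half-sweep, then perform one white half-sweep with the plain rule.
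3. Decide the sites of $\mathcal B_0$ by single-site visits in $\mathcal W$. Put every black label on its own site, then visit the white sites of $\mathcal W$ with the plain rule.
4. Resume the coding order, with the plain rule everywhere.

## 5 Convergence Study

### 5.1 Single-Temperature Annealing

**Theorem 5.1 (One temperature).** *There is an absolute constant $c>0$ with the following property. For every $\beta$ and every sufficiently large even $n$, there is an image with values in $\{-2\beta,5\beta\}$ whose unique MAP labeling is $\omega\equiv+1$, and for which the following holds.*

*Start the Gibbs sampler from $\mathrm{sign}(h)$ or from a uniformly random labeling. Use the coding order, with any additional visits in $\mathcal W$, and any prescribed sequence of positive temperatures, one for each transition. Then, with probability at least $1-e^{-cN}$, at least $N/400$ sites carry the label $-1$ at all times during the first $e^{cN}$ half-sweeps.*

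The temperatures may depend on the image, and they need not decrease. The proof is in Appendix C.

### 5.2 Multi-Temperature Annealing

**Theorem 5.2 (Clique temperatures).** *Fix integers $\beta\ge1$ and $H>4\beta$. For every sufficiently large even $n$, there are a visiting order, weights $w_C(k)$ and a time $k_0=O(N^{20})$ with the following properties.*

1. *The order is the coding order, interrupted once by $O(1)$ visits in $\mathcal W$.*
2. *The order and the weights depend only on $n$, $\beta$ and $H$. They can be computed in time polynomial in $N$, and all weights equal $1$ after time $k_0$.*
3. *Let $0<\varepsilon<1$, and use the temperatures (4) with $T_0=1/\log(2N/\varepsilon)$. Then, for every integer image with $|h|\le H$ and every initial labeling,*

$$\Pr\big(X(k)\in\Omega_{opt}\ \text{ for all }k\ge k_0\big)\ge1-\varepsilon .$$

*With probability at least $1-\varepsilon$, the labeling just before the interruption already agrees with an element of $\Omega_{opt}$ outside a fixed set of 25 sites.*

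The proof is in Appendix B.

**Remarks:**

1. For $H\ge5\beta$, the two theorems apply to the same energy, the same visiting order and the same start. The exponential gap is due only to the dependence of the temperature on the clique.
2. The schedule does not satisfy the hypotheses of the corrected theorem of [13]. It cools geometrically, and it changes the minimizers of the weighted energy on purpose.

## 6 Conclusion

For two-class classification with bounded integer potentials, clique temperatures reduce the worst-case cost of exact annealing from exponential to polynomial. One schedule serves all the images of a given size, and the sampler needs no memory beyond its labels.

We have not optimized the exponent $20$ or the ratio $\rho$. We do not know whether the extra visits can be avoided, whether a ratio close to $1$ suffices, or whether the result extends to real-valued potentials.

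## Appendix A. Proof of the Monotone Minimum Cut Theorem

### A.1 Notation

We use the notation of Section 3.2, and we write $\mathrm{clip}(x)=\max(-\beta,\min(x,\beta))$.

### A.2 Proof of the Theorem

We begin with two lemmas. The first gives the correctness of the system (3), and the second solves it with few registers.

**Lemma A.1.** *For the least solution of (3), there are minimizers $A,A'$ of $F_h$ with $A'\subseteq Y_{P/2}\subseteq A$.*

**Proof of Lemma A.1:**

*Heights.* Suppose that $z$ is nonincreasing in $l$. Then $f_{sr}(t)$ is nondecreasing in $t$, so the sets $Y_t$ decrease, and the right-hand side of (3) is again nonincreasing in $l$. All iterates from $z=0$ therefore have this property, and so does the least solution.

Put $Y_0=\mathcal R$ and $u_s=\max\{t:s\in Y_t\}$. Then $z(e,r,l)=[l\le n_e(u_r)]$ for every integer $l$, and (2) becomes

$$f_{sr}(t)=\mathrm{clip}\big(n_e(t)-n_e(u_r)\big).\tag{5}$$

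*The set $Y_t$ also minimizes $G_t$, for $1\le t\le P$.* We work in one block. At most one crossing edge meeting it has a phase congruent to $t$ modulo $d$. By (5), the difference $G_t-G_{t-1}$ on this block is either $0$ or $[s\in Y]$ for a single site $s$.

Only the second case, with $s\in Y_t$, needs an argument. Since $Y_t$ is the least minimizer, every minimizer of $G_{t-1}$ contains $s$. By integrality, the sets without $s$ exceed the minimum by at least $1$. Hence $Y_t$ remains optimal.

*A common minimization problem.* Define the submodular function

$$\bar G(Y)=\beta|\partial_0Y|-\sum_{s\in Y}\big(h_s-g_s(u_s)\big).$$

Let $0\le t<P$ and $Y_{t+1}\subseteq Z\subseteq Y_t$. Every site of $Z\setminus Y_{t+1}$ has height $t$, so

$$\bar G(Z)-\bar G(Y_{t+1})=G_t(Z)-G_t(Y_{t+1})\ge0 .\tag{6}$$

Equality holds for $Z=Y_t$ when $t\ge1$, by the previous step. Thus $\bar G(Y_1)=\dots=\bar G(Y_P)$. Also, for $Z\subseteq Y_P$ we have $\bar G(Z)=G_P(Z)\ge G_P(Y_P)=\bar G(Y_P)$.

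For an arbitrary set $Z$, submodularity and (6) give

$$\bar G(Z\cap Y_t)-\bar G(Z\cap Y_{t+1})\ \ge\ \bar G\big((Z\cap Y_t)\cup Y_{t+1}\big)-\bar G(Y_{t+1})\ \ge\ 0 .$$

Summing over $t$ yields $\bar G(Z)\ge\bar G(Z\cap Y_P)\ge\bar G(Y_P)$. So each of $Y_1,\dots,Y_P$ minimizes $\bar G$.

*Gaps.* By (5), $f_{sr}(u_s)=-f_{rs}(u_r)$. Therefore

$$F_h(Y)-\bar G(Y)=\sum_{\substack{\{s,r\}\text{ crossing}\\ s\in Y,\ r\notin Y}}\big(\beta-f_{sr}(u_s)\big)\ \ge0 .\tag{7}$$

Suppose that the interval $[(a-1)d\beta,\,ad\beta)$ contains no height, where $1\le a\le m$, and take $Y=Y_{ad\beta}$. In each term of (7), $n_e(u_s)\ge a\beta$ and $n_e(u_r)\le(a-1)\beta$, so the term vanishes. Then $F_h(Y)=\min\bar G\le\min F_h$, and $Y$ minimizes $F_h$.

There are at most $|\mathcal R|<m/2$ different heights. Such an index $a$ therefore exists in each half of $\{1,\dots,m\}$, and the two corresponding sets enclose $Y_{P/2}$. **Q.E.D.**

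The next lemma rests on the elimination principle for least fixed points of Bekić [1].

**Lemma A.2.** *Consider a system*

$$Z_a=\Psi_a(Z_{a-1},Z_a,Z_{a+1}),\qquad 1\le a\le m,$$

*in $\{0,1\}^\nu$, with $Z_0$ and $Z_{m+1}$ given in registers. Suppose that each bit of each $\Psi_a$ is computed by a monotone program of length $\ell_0\ge1$ with $\nu_0$ additional registers. If $m<b^i$, then any prescribed $Z_a$ of the least solution is computed by a monotone program of width $O(b\nu)+\nu_0$ and length $O((b^2\nu)^i\nu\ell_0)$. The constants depend only on $i$.*

**Proof of Lemma A.2:** We use induction on $i$, allowing also $a=0$ and $a=m+1$. For $i=0$ there is only a boundary value to copy.

For $i\ge1$, call the multiples of $b^{i-1}$ in $\{1,\dots,m\}$ *checkpoints*. There are fewer than $b$ of them, and they cut the system into intervals with fewer than $b^{i-1}$ equations each. Given values at the checkpoints, fill each interval with its least solution, and then apply $\Psi_a$ at each checkpoint $a$. This defines a monotone map $\Theta$ on fewer than $b\nu$ bits.

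Every fixed point of $\Theta$, once filled in, solves the system. Conversely, let $Z^*$ be the least solution and $\zeta$ its values at the checkpoints. The filling of $\zeta$ is at most $Z^*$, so $\Theta(\zeta)\le\zeta$. The least fixed point of $\Theta$ is therefore at most $\zeta$. Its filling is a solution which is at most $Z^*$, so it equals $Z^*$.

This fixed point is reached by $b\nu$ iterations from $0$. One iteration needs at most $2b$ recursive calls, to obtain the two neighbors of each checkpoint, and at most $b\nu$ evaluations of a bit. One last call gives $Z_a$. The lengths therefore satisfy

$$\ell^{(i)}=O\big(b^2\nu\,\ell^{(i-1)}+b^2\nu^2\ell_0\big),\qquad \ell^{(0)}=O(\nu).$$

Each depth of the recursion stores only the old and new checkpoint values and two neighbors, that is, $O(b\nu)$ bits. **Q.E.D.**

**Proof of Theorem 3.1:** We use induction on $j$, for all $\beta$ and $H$ at once. For $j=0$ the answer is $[h_s\ge1]$.

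For $j\ge1$, first replace $(h,\beta)$ by $(2h-\mathbf 1_s,2\beta)$, and $H$ by $2H+1$. Threshold tests on the new image are threshold tests on the old one. The quantity $\Delta_s$ becomes $2\Delta_s-1$, which is nonzero, and is positive exactly when $\Delta_s>0$. All minimizers now agree at $s$. By Lemma A.1, the answer is $[s\in Y_{P/2}]$.

Let $Z_a$ consist of the unknowns with $(a-1)\beta<l\le a\beta$. It has $\nu=O(b^{j+1})$ bits. We take $Z_0$ to be all ones and $Z_{m+1}$ to be all zeros.

If $(a-1)d\beta<t\le ad\beta$, then $(a-1)\beta\le n_e(t-1)\le a\beta$ for every $e$. By (2), $Y_t$ depends only on $h$, $Z_{a-1}$, $Z_a$ and $Z_{a+1}$. So (3) has the form required by Lemma A.2.

A bit $[r\in Y_t]$ is computed by the program for the block of $r$, applied to the image $h'_v=h_v-g_v(t-1)$, which is bounded by $H+4\beta$. By (2), $h'_v$ is the sum of $h_v$, a known integer $\kappa$, and at most $8\beta$ stored bits. Hence

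$$[h'_v\ge\tau]=\bigvee_{B}\Big([h_v\ge\tau-\kappa-|B|]\wedge\bigwedge_{z\in B}z\Big),$$

where $B$ runs over the subsets of these bits. Each threshold test thus costs $O(1)$ instructions and registers. By induction, $\nu_0=O(b^{j+1})$ and $\ell_0=O(b^{e_{j-1}})$.

Since $m<b^{2j+2}$, we apply Lemma A.2 with $i=2j+2$. Three applications give $Z_{m/2-1}$, $Z_{m/2}$ and $Z_{m/2+1}$, and one more block computation gives $[s\in Y_{P/2}]$. The width is $O(b^{j+2})$. The exponent of the length is

$$e_{j-1}+(j+3)(2j+2)+(j+1)=e_j .$$

The whole construction is explicit. **Q.E.D.**

## Appendix B. Proof of the Multi-Temperature Theorem

### B.1 Notation

We identify the truth values $0,1$ with $-1,+1$. A run is *faultless* if every visited site with $\Phi_s\ne0$ takes the sign of $\Phi_s$. Lemmas B.2 and B.3 concern faultless runs.

The *inputs* $v_1,\dots,v_p\in\{-H,\dots,H\}$ of a program are of two kinds. Each is either a value $h_s$, or $H$ times the content of a register which the program does not modify. Such registers are not counted in the width.

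### B.2 Proof of the Theorem

The sampler is invariant under a simultaneous change of sign of the image and the labels, so it cannot produce the constants $\pm1$. The first lemma dispenses with them.

**Lemma B.1.** *Let $\Delta$ be an odd function on $\{-H,\dots,H\}^p$ with $\Delta(v)\le0$ for $v\le0$. Suppose that a monotone program of width $\nu$ and length $\ell$ computes $[\Delta(v)>0]$. Then a majority program of width $\nu+2$ and length $O(p\ell)$ outputs $\mathrm{sign}\,\Delta(v)$ whenever $\Delta(v)\ne0$, whatever the initial contents of its working registers.*

**Proof of Lemma B.1:** Add two registers $R_-$ and $R_+$, which stand for $-1$ and $+1$, and translate the program as follows.

- Constants, including tests with $t\le-H$ or $t>H$, become copies of $R_-$ or $R_+$.
- $R\wedge R'$ becomes $\mathrm{maj}(R,R',R_-)$, and $R\vee R'$ becomes $\mathrm{maj}(R,R',R_+)$.
- $[h_s\ge t]$ becomes $\mathrm{sign}(h_s+(t-\frac12)R_-)$ for $1\le t\le H$, and $\mathrm{sign}(h_s+(\frac12-t)R_+)$ for $-H<t\le0$. Each is a copy followed by a read.
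- A nonconstant test on an input held in a register becomes a copy of that register.

Let $\Pi(x_-,x_+,v)$ be the output when $R_\pm$ contain $x_\pm$. Every instruction is odd and nondecreasing, so $\Pi$ is odd and is nondecreasing in $x_-$ and $x_+$.

Suppose that $\sigma=\mathrm{sign}\,\Delta(v)\ne0$. Then

$$\Pi(-1,1,v)=\sigma,\qquad \Pi(1,-1,v)=-\Pi(-1,1,-v)=\sigma .$$

By monotonicity, $\Pi(\sigma,\sigma,v)=\sigma$ as well. The output is thus correct as soon as one of $x_-,x_+$ equals $\sigma$.

Now, for $i=1,\dots,p$, set $R_+\leftarrow\mathrm{sign}(v_i+\frac12R_-)$, run $\Pi$, and copy its output into $R_-$. When $v_i$ is held in a register, the first operation is a copy. By the assumptions on $\Delta$, some $v_i$ has sign $\sigma$. After that round $R_-=\sigma$, and the later rounds preserve this value. **Q.E.D.**

**Lemma B.2.** *For $n\ge4$, any instruction of a majority program on the $N/2$ dominoes can be executed by $O(n)$ half-sweeps of the coding order. The other contents are left unchanged, and the weights do not depend on the image.*

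**Proof of Lemma B.2:** The visited site of $D(i,j)$ is adjacent to the sites holding the contents of $D(i,j)$ and of $D(i\pm1,j)$. It also sees the content of $D(i,j-1)$ if it is the left site, and that of $D(i,j+1)$ if it is the right site. Which case occurs alternates with $i$ and with time. Dominoes not mentioned below keep their contents.

Two vertically adjacent dominoes exchange their contents in one half-sweep, by copying each other. In a half-sweep which visits the left sites of row $i$, the right sites of row $i+1$ are visited. Copying then realizes the rotation

$$D(i,j)\to D(i,j+1)\to D(i+1,j+1)\to D(i+1,j)\to D(i,j).$$

This rotation and a vertical exchange generate all permutations of the four contents. So any two adjacent contents can be exchanged in $O(1)$ half-sweeps, and any two contents in $O(n)$ half-sweeps.

For a copy or a majority, bring the operands to consecutive dominoes of one column and apply the corresponding rule. For a majority, $R$ is placed in the middle. For a read at $s$, bring $R$ to the domino containing $s$, wait at most one half-sweep until $s$ is due to be visited, and apply the read rule with the other site of that domino. Finally, undo the exchanges. **Q.E.D.**

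**Lemma B.3.** *Let 45 registers occupy distinct sites of $\mathcal W$. Then $O(1)$ single-site visits in $\mathcal W$ suffice to move them to any prescribed distinct sites of $\mathcal W$, or to execute any instruction which reads the image only in $\mathcal W$.*

**Proof of Lemma B.3:** The copy rule slides a register onto a vacant neighboring site. We use the following theorem of Wilson [21]. On a 2-connected bipartite graph which is not a cycle, with one blank and distinct tiles on all other vertices, the slidings that return the blank to its place produce all even permutations of the tiles.

Regard all but one of the 35 vacant sites as dummy tiles, whose moves require no visit. Two dummies can be exchanged to adjust the parity, so every arrangement of the registers is reachable. The number of moves is bounded, since $\mathcal W$ is fixed.

To execute an instruction, place its operands next to a vacant site, which must be $s$ for a read at $s$. Visit that site with the appropriate rule, and declare it the new position of $R$. **Q.E.D.**

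**Proof of Theorem 5.2:** We implement Algorithm 4.1, first in a faultless run.

*Step 1.* Put $v_r=Hx_r$ at the decided sites, and $v_r=h_r$ elsewhere. Since $H>4\beta$, both minima in $\Delta_s(v)$ are attained only by labelings that agree with $x$. Hence $\Delta_s(v)=\Delta^x_s$.

Theorem 3.1 with $j=3$ and Lemma B.1 give a majority program which decides $s$. It has width $O(N^{5/6})$ and length $O(N^{1+103/6})$. For large $n$ it fits into the $N/16$ or more dominoes of $\mathcal B_1$. By Lemma B.2, Step 1 takes

$$O\big(N\cdot N^{1+103/6}\cdot N^{1/2}\big)=O(N^{20})$$

half-sweeps.

*Step 2.* Let $s\in\mathcal B_1$. All black sites at distance two from $s$ are already decided. Minimizing over the white neighbors of $s$, and using $|y+\beta|-|y-\beta|=2\,\mathrm{clip}(y)$, we obtain

$$\Delta_s^x=h_s+\sum_{r\sim s}\mathrm{clip}\Big(h_r+\beta\sum_{r'\sim r,\ r'\ne s}x_{r'}\Big).\tag{8}$$

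With $x_{r'}=v_{r'}/H$, this is an odd nondecreasing function $\Delta(v)$ of at most 13 inputs. Therefore

$$[\Delta(v)>0]=\bigvee_{v':\,\Delta(v')>0}\ \bigwedge_i\,[v_i\ge v'_i].$$

Three registers evaluate this formula in $O(1)$ instructions. By Lemma B.1, five working registers suffice to decide $s$. Step 2 thus takes $O(N^{3/2})$ half-sweeps.

At the end of Step 2, the black labels outside $\mathcal B_0$ extend to an optimal labeling. Each white site not adjacent to $\mathcal B_0$ carries a best label given its neighbors, and substituting these labels into that optimal labeling keeps it optimal. So the current labeling agrees with an optimum outside $\mathcal B_0$ and its 20 neighbors.

*Step 3.* For $s\in\mathcal B_0$, all the inputs of (8) lie in $\mathcal W$. Take as registers the 40 black labels of $\mathcal W$ and five working registers, initially on white sites. By Lemma B.3, the five decisions and the return of the black labels to their own sites take $O(1)$ visits.

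The black labels now extend to an optimum. After the plain visits, each white site in $\mathcal W$ carries a best label. The white sites outside $\mathcal W$ still do, since their neighbors have the same labels as after Step 2. The labeling is therefore optimal, and we take this time as $k_0$.

*Step 4.* In a faultless run the plain rule never increases $U$, so the labeling stays optimal.

*Faults.* Given the past, a site visited at time $k$ with $\Phi_s\ne0$ takes the wrong sign with probability

$$\frac1{1+\exp(2|\Phi_s|\rho^k/T_0)}\le\exp(-2\rho^k/T_0)\le\Big(\frac{\varepsilon}{2N}\Big)^k .$$

The probability that a fault ever occurs is at most $N\sum_{k\ge1}(\varepsilon/2N)^k\le\varepsilon$. No weight and no visit was chosen with reference to the image or to the labels, and all were given explicitly. **Q.E.D.**

## Appendix C. Proof of the Single-Temperature Theorem

### C.1 Notation

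Consider the coarse lattice of points $(2a,2b)$ with $4\le a\le n/2-1$ and $2\le b\le n/2-1$. Traverse its rows $a=4,6,8,\dots$ in alternate directions, joining successive rows through one point at their common end. This gives an induced path $v_1,\dots,v_L$ of the coarse lattice, with $L\ge N/10$ for large $n$.

Call the midpoint of $v_j$ and $v_{j+1}$ a *link*. For each $j$, choose a neighbor of $v_j$ in $2\mathbb Z^2$ which is not on the path, and call the midpoint between them the *pendant* of $v_j$.

Let $\mathcal D$ consist of the $v_j$, which are black, and of the links and pendants, which are white. The set $\mathcal D$ induces a tree. It avoids $\mathcal W$, and each of its sites has four neighbors in $\mathcal S$. Put

$$h=-2\beta\ \text{ on }\mathcal D,\qquad h=5\beta\ \text{ elsewhere}.$$

Every minimizer equals $+1$ outside $\mathcal D$, because $5\beta>4\beta$. Giving the label $-1$ to a set $A\subseteq\mathcal D$ with $e(A)$ internal edges raises the energy of $\omega\equiv+1$ by

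$$2\beta\big(4|A|-2e(A)\big)-4\beta|A|=4\beta\big(|A|-e(A)\big).$$

This is $4\beta$ times the number of components of $A$. So $\omega\equiv+1$ is the unique MAP labeling.

Clamp all sites outside $\mathcal D$ at $+1$. Under the usual monotone coupling, every site labeled $-1$ in the clamped process is labeled $-1$ in the true one. It suffices to study the clamped process, on which visits in $\mathcal W$ have no effect.

A site of $\mathcal D$ with $i$ negative neighbors has local field $2\beta(1-i)$. At temperature $T$, put $\alpha=\tanh(2\beta/T)$. The site takes the label $-1$ with probability $p(i)$, where

$$p(i)=\tfrac12+\tfrac\alpha2(i-1)\quad(i=0,1,2),\qquad p(3)\ge p(2).\tag{9}$$

Let $y_j$ indicate that $v_j$ is negative. Sums over $j$ run from $2$ to $L-1$ unless stated otherwise. Put

$$\mu_j=(8/9)^{\mathrm{dist}(j,\,[L/3,\,2L/3])},\qquad \mu=\sum\mu_j,\qquad M=\sum\mu_jy_j,\qquad \delta=\mu_2+\mu_{L-1}.$$

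For large $n$ we have $\mu\ge N/40$ and $\delta=e^{-\Omega(N)}$.

### C.2 Proof of the Theorem

**Lemma C.1.** *Let $M'$ be the value of $M$ after one white and one black half-sweep, at any two temperatures. With $\lambda=1/128$,*

$$\mathbb E\big(e^{-\lambda M'}\mid y\big)\le e^{\delta}\big(e^{-\lambda M}+e^{-\lambda\mu/5}\big).$$

**Proof of Lemma C.1:** All expectations are conditional on $y$. Let $\alpha$ and $\alpha'$ correspond to the two temperatures, and put $\eta=\alpha\alpha'$. Let $z_j$ and $a_j$ indicate that the $j$th link and the $j$th pendant are negative after the white half-sweep. These variables are independent, with

$$\mathbb Ez_j=\tfrac12+\tfrac\alpha2(y_j+y_{j+1}-1),\qquad \mathbb Ea_j\ge y_j/2 .$$

By (9), the new indicator $y_j'$ satisfies

$$\mathbb E(y_j'\mid z,a)\ge\tfrac12+\tfrac{\alpha'}2(z_{j-1}+z_j-1)+\tfrac{\alpha'}2\,a_j\,[z_{j-1}+z_j\le1].$$

*The drift.* Put $\chi_j=1$ if $y_j=1$ and $y_{j-1}y_{j+1}=0$, and $\chi_j=0$ otherwise. When $\chi_j=1$, one of the two adjacent links is a fair coin. The last term above then has mean at least $\alpha'/8\ge\eta/8$. Hence

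$$\mathbb E(y_j'-y_j)\ge(1-\eta)(\tfrac12-y_j)+\tfrac\eta4(y_{j-1}-2y_j+y_{j+1})+\tfrac\eta8\chi_j .$$

Let $E=\sum\mu_j\chi_j$. We have $|\mu_{j+1}-\mu_j|\le\frac18\min(\mu_j,\mu_{j+1})$. For $2\le j\le L-2$, every pair with $y_j\ne y_{j+1}$ contains an index with $\chi=1$, and each index lies in at most two pairs. Summation by parts gives

$$\sum\mu_j(y_{j-1}-2y_j+y_{j+1})\ge-\delta-E/4 .$$

With $\xi_j=\mu_j(y_j'-y_j)$, we obtain

$$\sum\mathbb E\xi_j\ge(1-\eta)(\mu/2-M)+\eta E/16-\delta .\tag{10}$$

*The fluctuations.* If $y_{j-1}=y_j=y_{j+1}$, a union bound over the two links, the pendant and $v_j$ gives

$$\Pr(y_j'\ne y_j)\le3\,\tfrac{1-\alpha}2+\tfrac{1-\alpha'}2\le2(1-\eta).$$

Any other index $j$ has $\chi_j=1$, or is adjacent to an index with $\chi=1$, or belongs to $\{2,L-1\}$. These indices have total weight at most $(1+\frac94)E+\delta$. Put $V=E+(1-\eta)\mu$. Since $\mu_j\le1$,

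$$\sum\mathbb E\xi_j^2\le\min(4V+\delta,\ \mu).\tag{11}$$

The $\xi_j$ with $j$ even are independent, and so are those with $j$ odd. The Cauchy–Schwarz inequality and the bound $e^{-x}\le1-x+x^2$ for $|x|\le1$ give

$$\mathbb Ee^{-\lambda M'}\le\exp\Big(-\lambda M-\lambda\sum\mathbb E\xi_j+2\lambda^2\sum\mathbb E\xi_j^2\Big).\tag{12}$$

*Two cases.* Suppose first that $M\le\mu/4$. Since $E\le\mu$, (10) gives $\sum\mathbb E\xi_j\ge V/16-\delta$. As $8\lambda^2=\lambda/16$, the exponent in (12) is at most $-\lambda M+\delta$, by (11).

Suppose now that $M>\mu/4$. Then (10) gives

$$M+\sum\mathbb E\xi_j\ge\eta M+(1-\eta)\mu/2-\delta\ge\mu/4-\delta .$$

The exponent in (12) is at most $-\lambda\mu/4+\lambda\mu/64+\delta\le-\lambda\mu/5+\delta$. **Q.E.D.**

**Proof of Theorem 5.1:** Let $M_t$ be the value of $M$ after $t$ full sweeps. For the start $\mathrm{sign}(h)$ we have $M_0=\mu$. For the uniform start,

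$$\mathbb Ee^{-\lambda M_0}\le\exp(-\lambda\mu/2+\lambda^2\mu/2).$$

In both cases $\mathbb Ee^{-\lambda M_0}\le e^{-\lambda\mu/5}$. By Lemma C.1 and induction,

$$\mathbb Ee^{-\lambda M_t}\le e^{\delta t}(t+1)\,e^{-\lambda\mu/5}.$$

For $t\le1/\delta$, Markov's inequality gives

$$\Pr(M_t\le\mu/10)\le e\,(t+1)\,e^{-\lambda\mu/10}.$$

Choose $c>0$ small enough that, for large $n$, $e^{cN}\le1/\delta$ and the sum of these bounds over $t\le e^{cN}$ is at most $e^{-cN}$. Outside an event of this probability, at least $\mu/10\ge N/400$ of the sites $v_j$ are negative after each of these sweeps. Their labels do not change during the white half-sweeps or the extra visits. **Q.E.D.**
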